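# Existence Results without Convexity Conditions for Control Problems with Singular Components and Infinitely Many Modes

Claude

*Autonomous unpublished manuscript*

Balder's closure theorem for linear control problems with singular components (*J. Math. Anal. Appl.* **101** (1984), 527–539) is extended to systems with finitely many inputs and a state in a separable Banach space. The terminal state is attained exactly, and time remains the Lebesgue interval. The extension holds for all orientor fields if and only if the resolvent kernel is thin in the sense defined below. We prove thinness for unitary groups whose frequencies can be covered by finitely many arithmetic progressions of arbitrarily small total density. This yields existence without convexity and an exact bang-bang principle for the hinged beam and for the free Schrödinger equation on intervals and spheres. For the free Schrödinger equation on a flat torus, the theorem holds for all actuators precisely when the torus is a circle or is two-dimensional and rational.

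## 1. INTRODUCTION

Let $T=[0,1]$ carry the Lebesgue $\sigma$-algebra $\mathscr T$ and Lebesgue measure $\mu$. Let $X$ be a separable Banach space, and identify $X^n$ with the linear maps from $\mathbb R^n$ into $X$. We call a bounded measurable $K:T\to X^n$ *thin* if, for every $E\in\mathscr T$ with $\mu(E)>0$ and every $\omega\in\mathscr L_\infty(E;\mathbb R^n)$, there is $w\in\mathscr L_\infty(E;\mathbb R)$, not a.e. zero, with

$$\int_E w(\tau)K(\tau)\omega(\tau)\,d\tau=0. \tag{1.1}$$

Such kernels admit an exact form of Fatou's lemma, which is proved in Section 2.

**FATOU LEMMA.** *Let $K$ be thin, and let $\{f_k\}\subset\mathscr L_1(T;\mathbb R^n)$, $\{g_k\}\subset\mathscr L_1(T;\mathbb R^m)$ satisfy*

$$\{f_k\}\text{ and }\{g_k^-\}\text{ are uniformly integrable}, \tag{1.2}$$

$$\int_T Kf_k\,d\mu\to z\ \text{ in }X,\qquad \int_T g_k\,d\mu\to\bar z\ \text{ in }\mathbb R^m. \tag{1.3}$$

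*Then there is an integrable $(f_*,g_*)$ such that*

$$(f_*(t),g_*(t))\text{ is a limit point of }\{(f_k(t),g_k(t))\}\text{ for a.e. }t, \tag{1.4}$$

$$\int_T Kf_*\,d\mu=z,\qquad \int_T g_*\,d\mu\le\bar z. \tag{1.5}$$

For $K=0$ this is the lemma of Balder [3] on the unit interval. From that lemma he derived a closure theorem [2, Theorem 2.2] for linear Volterra equations in $\mathbb R^n$ with singular components, which unified results of Neustadt [23], Cesari [12] and Angell [1]. Thinness is the condition of Kingman and Robertson [17] and Knowles [18], imposed in every measurable direction $\omega$. Our proof of the Fatou lemma combines Young measures with the extreme point argument of Lindenstrauss [20].

Every $K$ is thin when $X$ is finite-dimensional. In infinite dimensions the difficulty is to verify (1.1), since $E$ and $\omega$ are merely measurable. Our main contribution is an arithmetic criterion for this. Call $\Lambda\subset\mathbb R$ *arithmetically null* if for every $\varepsilon>0$ there are finitely many $\gamma_j\in\mathbb R$ and $\ell_j>0$ with

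$$\Lambda\subset\bigcup_j(\gamma_j+\ell_j\mathbb Z),\qquad \sum_j \ell_j^{-1}<\varepsilon. \tag{1.6}$$

For integer progressions this notion is due to Buck [10]. The squares are an example. We show that Balder's theorem remains true, with any finite number of inputs, when a unitary group with an arithmetically null set of frequencies is inserted into his equation (Theorem 2.4). For the evolution equation without memory, it fails whenever the excited frequencies have positive upper density. Together these results settle the Schrödinger equation on all flat tori (Theorem 2.5).

Later finite-dimensional work has admitted concave dependence on the state; see Cellina and Colombo [11], Balder [6], and Bressan and Piccoli [9]. In infinite dimensions the general results are either approximate, as in Balder [5], or require a saturated measure space, as in Khan and Sagara [16] and Sagara [24]. The Lebesgue interval is not saturated. The closest exact results known to us are those of Bressan [7] and Bressan and Flores [8]. They preserve infinitely many line integrals, using controls that depend on several variables. For boundary control of a string, reachable states need not be reachable by bang-bang controls (Gugat and Leugering [14]). The bang-bang theorems of Mizel and Seidman [22] and Lohéac and Tucsnak [21] concern time-optimal controls in a convex control set, which is a different question. We know of no earlier exact closure theorem without convexity for a dispersive equation with finitely many inputs.

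The counting argument of Lemma 2.1 is in the spirit of [7]. Congruence obstructions for the squares were used, for a representation problem, by Kozma and Olevskiĭ [19].

We write $\mathscr C$, $\mathscr L_1$, $\mathscr L_\infty$ for spaces of continuous, Bochner integrable and essentially bounded functions, and $\#$ for cardinality. Inequalities and the parts $g^\pm$ are taken coordinatewise. Functions given on a subinterval of $T$ are extended by zero, and complex spaces are also regarded as real ones. *Aumann's theorem* is the following statement [15, Theorem 5.2]: a multifunction from a Lebesgue measurable set into a Polish space, with measurable graph and nonempty values, has an a.e. measurable selection.

## 2. MAIN RESULTS

Fix $n,\bar n,m\in\mathbb N$ and put $\Delta\equiv\{(t,\tau)\in T^2:t\ge\tau\}$. We are given $Y,\eta,\bar a,\bar b$ with

$$Y\in\mathscr C(\Delta;X^n),\qquad \eta\in\mathscr C(\Delta\times X;X), \tag{2.1}$$

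$$\bar a\in\mathscr C(T;\mathscr L_1(T;(X^*)^{\bar n})),\qquad \bar a(t,\tau)=0\ \text{ if }t<\tau, \tag{2.2}$$

$$\bar b:T^2\to\mathbb R^{\bar n\times\bar n}\text{ is bounded, measurable in }\tau,\text{ with nonnegative entries}, \tag{2.3}$$

$$\bar b\text{ is continuous on }\Delta,\qquad \bar b(\cdot,\tau)\text{ is continuous on }[0,\tau). \tag{2.4}$$

The control enters through $c:T\times\mathbb R^m\to\mathbb R^n$ and $\bar c:T\times\mathbb R^m\to(-\infty,+\infty]^{\bar n}$. As in [2], we assume only that

$$c\text{ and }\bar c\text{ are }\mathscr T\times\mathscr B(\mathbb R^m)\text{-measurable}, \tag{2.5}$$

$$Q(t)\equiv\{(\xi,\bar\xi)\in\mathbb R^{n+\bar n}:\xi=c(t,u),\ \bar\xi\ge\bar c(t,u),\ u\in\mathbb R^m\}\text{ is closed a.e.} \tag{2.6}$$

A control parameter is $\pi\equiv(\alpha,\beta,v,\bar v,u)$, where $0\le\alpha\le\beta\le1$, $v\in X$, $\bar v\in\mathbb R^{\bar n}$, and $u:[\alpha,\beta]\to\mathbb R^m$ is measurable. Let $\Pi$ consist of those $\pi$ for which $c(\cdot,u(\cdot))$ and $\bar c^+(\cdot,u(\cdot))$ are integrable. The response to $\pi\in\Pi$ is

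$$y_\pi(t)=\eta(t,\alpha,v)+\int_\alpha^tY(t,\tau)c(\tau,u(\tau))\,d\tau, \tag{R$_1$}$$

$$\bar y_\pi(t)=\int_\alpha^t\bar a(t,\tau)y_\pi(\tau)\,d\tau+\int_\alpha^\beta\bar b(t,\tau)\bar c(\tau,u(\tau))\,d\tau+\bar b(t,\alpha)\bar v. \tag{R$_2$}$$

The singular components $\bar y_\pi$ take values in $[-\infty,+\infty)^{\bar n}$. They are finite if $\bar c^-(\cdot,u(\cdot))$ is integrable.

Our principal instance of (R$_1$) is a Volterra equation. Let $H$ be a separable complex Hilbert space and $A$ a self-adjoint operator with an orthonormal basis of eigenvectors. Let $S(t)\equiv e^{-itA}$ act coordinatewise on $X=H^p$, and let $B\in X^n$. Take $b\in\mathscr C(\Delta;\mathbb R^{p\times p})$ and $a\in\mathscr C(T;\mathscr L_1(T;\mathbb R^{p\times p}))$, with $a(t,\tau)=0$ for $t<\tau$. Consider

$$y(t)=\int_\alpha^ta(t,\tau)S(t-\tau)y(\tau)\,d\tau+\int_\alpha^tb(t,\tau)S(t-\tau)Bc(\tau,u(\tau))\,d\tau+b(t,\alpha)S(t-\alpha)v. \tag{I}$$

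The equation of [2] is the case $H=\mathbb C$, $A=0$, $p=n$, with $B$ the inclusion of $\mathbb R^n$ and $v$ real. For $p=1$, $a=0$, $b=1$, equation (I) is the mild form of

$$\dot y=-iAy+Bc(t,u),\qquad y(\alpha)=v. \tag{D}$$

By [2, Lemma 2.1] there is $Y_0\in\mathscr C(\Delta;\mathbb R^{p\times p})$ with the following property. For integrable $f$, the continuous solution in $\mathbb R^p$ of

$$x(t)=\int_\alpha^t\big(a(t,\tau)x(\tau)+b(t,\tau)f(\tau)\big)d\tau+b(t,\alpha)x_0$$

is $\int_\alpha^tY_0(t,\tau)f(\tau)\,d\tau+Y_0(t,\alpha)x_0$. Apply this to the real and imaginary parts of each coefficient of $S(-t)y(t)$ in the eigenbasis. It follows that (I) has the form (R$_1$), with

$$Y(t,\tau)=Y_0(t,\tau)S(t-\tau)B,\qquad \eta(t,\alpha,v)=Y_0(t,\alpha)S(t-\alpha)v. \tag{2.7}$$

Strong continuity of $S$ gives (2.1). With $P_\lambda$ the eigenprojections of $A$, we call $\Lambda_B\equiv\{\lambda:P_\lambda B\ne0\}$ the set of *excited frequencies*.

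**LEMMA 2.1.** *Let $\Lambda$ be arithmetically null, let $E\in\mathscr T$ have positive measure, and let $g_1,\dots,g_N\in\mathscr L_\infty(E;\mathbb C)$. Then there is $w\in\mathscr L_\infty(E;\mathbb R)$, not a.e. zero, such that*

$$\int_Ew(\tau)g_l(\tau)e^{i\lambda\tau}\,d\tau=0\qquad\text{for all }\lambda\in\Lambda,\ l=1,\dots,N. \tag{2.8}$$

*Proof.* Choose a cover (1.6) for which the numbers $h_j\equiv2\pi/\ell_j$ satisfy

$$4N\sum_jh_j<\mu(E). \tag{2.9}$$

The subgroup $G$ of $\mathbb R$ generated by the $h_j$ is free abelian of finite rank. The sets $D_j\equiv h_j\mathbb Z\cap[0,1]$ are finite. Hence a sufficiently large cube $F\subset G$, taken with respect to a basis of $G$, satisfies $\#(F-D_j)\le2\,\#F$ for every $j$. Here $F-D_j$ is the set of differences.

For $x\in\mathbb R$ put $F_x\equiv\{\sigma\in F:x+\sigma\in E\}$. Let $r_j(x)$ be the number of cosets of $h_j\mathbb Z$ that meet $F_x$. Since $E\subset[0,1]$, each such coset contains a point $\sigma'\in F-D_j$ with $x+\sigma'\in[0,h_j)$. Therefore

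$$\int_{\mathbb R}r_j(x)\,dx\le h_j\,\#(F-D_j)\le2h_j\,\#F,\qquad \int_{\mathbb R}\#F_x\,dx=\mu(E)\,\#F.$$

By (2.9), there is a set $Z$ of positive measure on which

$$\#F_x>2N\sum_jr_j(x). \tag{2.10}$$

Shrinking $Z$, we may suppose that $F_x$ is a fixed set $F'$ for $x\in Z$. We may also suppose that $Z$ has such small diameter that the sets $Z+\sigma$, $\sigma\in F'$, are disjoint. They all lie in $E$.

For $x\in Z$ consider the following equations in real unknowns $w_\sigma$, $\sigma\in F'$:

$$\sum_{\sigma\in F'\cap C}w_\sigma\,g_l(x+\sigma)e^{i\gamma_j\sigma}=0. \tag{2.11}$$

There is one equation for each $l$, each $j$, and each coset $C$ of $h_j\mathbb Z$ meeting $F'$. This makes $2N\sum_jr_j(x)$ real homogeneous equations. By (2.10) there is a solution of Euclidean norm one, and by Aumann's theorem it can be chosen measurably in $x$. Put $w(x+\sigma)\equiv w_\sigma(x)$ for $x\in Z$, $\sigma\in F'$, and $w\equiv0$ elsewhere. Then $|w|\le1$ and $\int w^2\,d\mu=\mu(Z)>0$.

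Let $\lambda=\gamma_j+k\ell_j$ with $k\in\mathbb Z$. The function $\sigma\mapsto e^{ik\ell_j\sigma}$ is constant on each coset of $h_j\mathbb Z$. Multiply (2.11) by this constant and sum over $C$. This gives

$$\sum_{\sigma\in F'}w(x+\sigma)g_l(x+\sigma)e^{i\lambda\sigma}=0\qquad\text{for a.e. }x\in Z.$$

Multiplying by $e^{i\lambda x}$ and integrating over $Z$, we obtain (2.8). Q.E.D.

Finite sets are arithmetically null. So are subsets, affine images and finite unions of arithmetically null sets.

**LEMMA 2.2.** *The following sets are arithmetically null:*

(i) *$P(\mathbb Z)$, where $P$ is a polynomial of degree at least two with integer coefficients;*

(ii) *$\psi(\mathbb Z^2)$, where $\psi$ is a positive definite binary quadratic form with integer coefficients.*

*Proof.* Suppose that $\Lambda\subset\mathbb Z$ omits at least $q-1$ residue classes modulo $q^2$, for all $q$ in a set of primes with $\sum1/q=\infty$. By the Chinese remainder theorem, any finitely many of these primes yield a cover (1.6) with

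$$\sum_j\ell_j^{-1}\le\prod_q\big(1-(q-1)q^{-2}\big).$$

The product can be made arbitrarily small, so it suffices to exhibit such primes.

(i) The polynomial $P'$ is nonconstant. By Chebotarev's density theorem, the primes $q$ that divide some value $P'(k_0)$ have a divergent sum of reciprocals. For such $q$ we have $P(k_0+jq)\equiv P(k_0)\pmod{q^2}$ for all $j$. Thus $P$ takes at most $q^2-(q-1)$ values modulo $q^2$.

(ii) The discriminant of $\psi$ is negative. By Dirichlet's theorem, the odd primes $q$ modulo which it is a quadratic nonresidue have a divergent sum of reciprocals. If such a $q$ divides $\psi(k)$, it divides both coordinates of $k$, and so $q^2$ divides $\psi(k)$. The classes $q,2q,\dots,(q-1)q$ are therefore omitted. Q.E.D.

*Proof of the Fatou lemma. Step 1.* The sequence $z_k\equiv(f_k,g_k)$ is bounded in $\mathscr L_1$. By the fundamental theorem on Young measures [4], there are a subsequence and a measurable family of probability measures $\nu_t$ on $\mathbb R^{n+m}$ such that

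$$\liminf_k\int_T\phi(t,z_k(t))\,dt\ge\int_T\int\phi(t,x)\,\nu_t(dx)\,dt$$

for every Carathéodory function $\phi$ with $\{\phi^-(\cdot,z_k(\cdot))\}$ uniformly integrable. Write $x=(\xi,\bar\xi)$.

The choice $\phi=|x|$ shows that $\int_T\int|x|\,\nu_t(dx)\,dt<\infty$. The choices $\phi=\operatorname{dist}(x,\{z_k(t):k\ge j\})$ show that for a.e. $t$ the measure $\nu_t$ is carried by the set $L(t)$ of limit points of $\{z_k(t)\}$. The graph of $L$ is the common zero set of these functions, so it is measurable. Finally, take $\phi=\pm\langle x^*,K(t)\xi\rangle$ with $x^*\in X^*$, and take for $\phi$ the coordinates of $\bar\xi$. It follows that the barycenter $(f(t),g(t))$ of $\nu_t$ satisfies $\int Kf\,d\mu=z$ and $\int g\,d\mu\le\bar z$.

*Step 2.* In finite dimensions, a barycenter lies in the convex hull of any closed set carrying the measure. Apply this to the image of $\nu_t$ under $x\mapsto(x,|x|)$. The theorems of Carathéodory and Aumann give measurable points $x_i(t)=(\xi_i(t),\bar\xi_i(t))\in L(t)$ and measurable weights $\theta_i(t)\ge0$ with sum one, $1\le i\le n+m+2$, such that a.e.

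$$\sum_i\theta_ix_i=(f,g),\qquad \sum_i\theta_i(t)|x_i(t)|=\int|x|\,\nu_t(dx).$$

*Step 3.* Put $\Phi(t,x)\equiv(K(t)\xi,\bar\xi,|x|)\in X\times\mathbb R^{m+1}$. Partition $T$, up to a null set, into countably many measurable sets $T_j$ on each of which all $x_i$ are bounded. Let $\Theta_j$ be the set of measurable weight vectors $\theta'$ on $T_j$ for which

$$\int_{T_j}\sum_i(\theta_i'-\theta_i)(t)\,\Phi(t,x_i(t))\,dt=0.$$

This set is nonempty, convex and weak* compact, so it has an extreme point $\theta^*$.

Suppose $\theta^*$ is not a.e. a vertex of the simplex. Then $\theta_i^*,\theta_{i'}^*\ge\varepsilon$ on a set $E\subset T_j$ of positive measure, for some $i\ne i'$ and $\varepsilon>0$. Split $E$ into $m+2$ sets of positive measure, and apply (1.1) on each with $\omega=\xi_i-\xi_{i'}$. We obtain $m+2$ linearly independent functions $w$ that annihilate the $X$-component of

$$\int_Ew(t)\big(\Phi(t,x_i(t))-\Phi(t,x_{i'}(t))\big)\,dt.$$

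Some nonzero linear combination $w$ also annihilates the remaining $m+1$ components. Scale it so that $|w|\le\varepsilon$. Replacing $(\theta_i^*,\theta_{i'}^*)$ by $(\theta_i^*\pm w,\theta_{i'}^*\mp w)$ gives two distinct elements of $\Theta_j$ with midpoint $\theta^*$, a contradiction.

Hence the function $(f_*,g_*)$, defined on each $T_j$ as $\sum_i\theta_i^*x_i$, satisfies (1.4). Summing the last component of the constraint over $j$ shows that it is integrable. Summing the other components gives (1.5). Q.E.D.

We can now identify the systems for which the conclusion of [2, Theorem 2.2] holds. For a sequence $\pi_k\equiv(\alpha_k,\beta_k,v_k,\bar v_k,u_k)$ we write $c_k\equiv c(\cdot,u_k(\cdot))$ and $\bar c_k\equiv\bar c(\cdot,u_k(\cdot))$.

**THEOREM 2.3.** *Under* (2.1)–(2.4) *the following are equivalent.*

(a) *$Y(\beta,\cdot)$ is thin for every $\beta\in T$.*

(b) (Closure property.) *Let $c,\bar c$ be any functions satisfying* (2.5)–(2.6), *and let $\{\pi_k\}\subset\Pi$ satisfy*

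$$(\alpha_k,\beta_k,v_k,\bar v_k)\to(\alpha_0,\beta_0,v_0,\bar v_0), \tag{2.12}$$

$$\{c_k\},\ \{\bar c_k^-\}\text{ are uniformly integrable},\qquad \sup_k\int_T|\bar c_k^+|\,d\mu<\infty. \tag{2.13}$$

*Then there are a subsequence $\{k'\}$ and $\pi_*\equiv(\alpha_0,\beta_0,v_0,\bar v_0,u_*)\in\Pi$ with*

$$\lim_{k'}\big(y_{\pi_{k'}}(\alpha_{k'}),y_{\pi_{k'}}(\beta_{k'})\big)=\big(y_{\pi_*}(\alpha_0),y_{\pi_*}(\beta_0)\big)\quad\text{in norm}, \tag{2.14}$$

$$\lim_{k'}\big(\bar y_{\pi_{k'}}(\alpha_{k'}),\bar y_{\pi_{k'}}(\beta_{k'})\big)\ge\big(\bar y_{\pi_*}(\alpha_0),\bar y_{\pi_*}(\beta_0)\big). \tag{2.15}$$

*Proof.* Assume (a). Put $K_k\equiv Y(\beta_k,\cdot)$ and $K\equiv Y(\beta_0,\cdot)$. These functions are uniformly bounded, and $K_k(\tau)\to K(\tau)$ for $\tau\ne\beta_0$. Uniform integrability of $\{c_k\}$ gives $\int\|K_k-K\|\,|c_k|\,d\mu\to0$.

By the Dunford–Pettis theorem we may suppose that $\{c_k\}$ converges weakly in $\mathscr L_1$. Since $K$ is a uniform limit of step functions, $\int Kc_k\,d\mu$ then converges in norm to some $z\in X$. Consequently

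$$y_{\pi_k}(\alpha_k)\to\eta(\alpha_0,\alpha_0,v_0),\qquad y_{\pi_k}(\beta_k)\to\eta(\beta_0,\alpha_0,v_0)+z. \tag{2.16}$$

By Fubini's theorem, (R$_2$) can be written as

$$\bar y_\pi(t)=\bar\eta(t,\alpha,v,\bar v)+\int_\alpha^t\bar Y(t,\tau)c(\tau,u(\tau))\,d\tau+\int_\alpha^\beta\bar b(t,\tau)\bar c(\tau,u(\tau))\,d\tau, \tag{2.17}$$

where

$$\bar Y(t,\tau)\equiv\int_\tau^t\bar a(t,\sigma)Y(\sigma,\tau)\,d\sigma,\qquad \bar\eta\equiv\int_\alpha^t\bar a(t,\sigma)\eta(\sigma,\alpha,v)\,d\sigma+\bar b(t,\alpha)\bar v.$$

Both functions are continuous. Indeed, along a convergent sequence of arguments, (2.2) allows us to replace $\bar a(t_k,\cdot)$ by $\bar a(t,\cdot)$ with an error tending to zero, and dominated convergence then applies.

On $[\alpha_k,\beta_k]$ define

$$g_k\equiv\big(\bar c_k,\ \ \bar b(\alpha_k,\cdot)\bar c_k,\ \ \bar Y(\beta_k,\cdot)c_k+\bar b(\beta_k,\cdot)\bar c_k\big). \tag{2.18}$$

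By (2.3) and (2.13), $\{g_k\}$ is bounded in $\mathscr L_1$ and $\{g_k^-\}$ is uniformly integrable. Pass to a subsequence along which $\int g_k\,d\mu$ converges. The Fatou lemma, with $f_k=c_k$, provides $c_*$ and $g_*=(\bar c_*,g',g'')$.

By (1.4) these functions vanish a.e. outside $[\alpha_0,\beta_0]$. If $\alpha_0<\tau<\beta_0$, then $\alpha_k<\tau<\beta_k$ for large $k$. Thus (1.4), (2.4) and (2.6) give, a.e. in $[\alpha_0,\beta_0]$,

$$g'=\bar b(\alpha_0,\cdot)\bar c_*,\qquad g''=\bar Y(\beta_0,\cdot)c_*+\bar b(\beta_0,\cdot)\bar c_*,\qquad (c_*(\tau),\bar c_*(\tau))\in Q(\tau).$$

Aumann's theorem yields a measurable $u_*$ with $c(\cdot,u_*(\cdot))=c_*$ and $\bar c(\cdot,u_*(\cdot))\le\bar c_*$ a.e. in $[\alpha_0,\beta_0]$. In particular $\pi_*\in\Pi$. Since $\int Kc_*\,d\mu=z$, (2.16) gives (2.14). Since $\bar b$ has nonnegative entries, (2.17) and the inequality in (1.5) give (2.15).

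Conversely, suppose $Y(\beta,\cdot)$ is not thin. Choose $E$ and $\omega$ for which (1.1) forces $w=0$ a.e. Then $E\subset[0,\beta]$ up to a null set. Let $s(u)\equiv1$ if $u^1\ge0$ and $s(u)\equiv-1$ otherwise. Take

$$c(t,u)\equiv s(u)1_E(t)\omega(t),\qquad \bar c\equiv0,\qquad \pi_k\equiv(0,\beta,0,0,u_k),\quad u_k^1(t)\equiv\sin2\pi kt.$$

All hypotheses of (b) hold. Since $s(u_k)\to0$ weak* in $\mathscr L_\infty$, (2.14) would give (1.1) with $w=s(u_*)$. This function vanishes nowhere, so (b) fails. Q.E.D.

The next theorem is our main result.

**THEOREM 2.4.** (i) *If $\Lambda_B$ is arithmetically null, then the system* (I), (R$_2$) *has the closure property.*

(ii) *If $\limsup_{r\to\infty}r^{-1}\#(\Lambda_B\cap[-r,r])>0$, then the system* (D), (R$_2$) *does not have it.*

*Proof.* (i) Fix $\beta$, $E$ and $\omega$. Let $\varphi$ be an eigenvector of $A$ with eigenvalue $\lambda$. By (2.7), the $j$th coordinate of $Y(\beta,\tau)\omega(\tau)$ has inner product with $\varphi$ equal to

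$$e^{-i\lambda\beta}e^{i\lambda\tau}\sum_{j',l}Y_0^{jj'}(\beta,\tau)\,\omega^l(\tau)\,\langle B^{j'l},\varphi\rangle.$$

This is zero unless $\lambda\in\Lambda_B$. Apply Lemma 2.1 to $\Lambda_B$ and the $p^2n$ functions $Y_0^{jj'}(\beta,\cdot)\omega^l$. The resulting $w$ satisfies (1.1), because the eigenvectors are total. Now use Theorem 2.3.

(ii) The kernels of the maps $P_\lambda B$, $\lambda\in\Lambda_B$, are countably many proper subspaces of $\mathbb R^n$. Choose a constant vector $\omega$ outside all of them. Let $\beta\in(0,1]$ be so small that $3\beta$ is less than the upper limit in the statement, and let $E=[0,\beta]$.

If $w$ satisfies (1.1) for $K=Y(\beta,\cdot)$, then the entire function

$$W(\zeta)\equiv\int_0^\beta w(\tau)e^{i\zeta\tau}\,d\tau$$

vanishes on $\Lambda_B$. Also $|W(\zeta)|\le\|w\|_1e^{\beta|\zeta|}$. If $W$ is not identically zero, Jensen's formula on the circle of radius $3r$ shows that it has at most $3\beta r+O(1)$ zeros in $|\zeta|\le r$. This contradicts the choice of $\beta$. Hence $w=0$ a.e., and $Y(\beta,\cdot)$ is not thin. Q.E.D.

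For flat tori these two alternatives are exhaustive. Let $\Omega$ be the quotient of $\mathbb R^d$ by a lattice, let $H$ be the Sobolev space $H^\sigma(\Omega)$ for some $\sigma\in\mathbb R$, and let $A=-\nabla^2$. The eigenvalues of $A$ are the values on $\mathbb Z^d$ of a positive definite quadratic form $\psi$. We call $\Omega$ *rational* if $\psi$ is a real multiple of a form with integer coefficients.

**THEOREM 2.5.** *The Schrödinger equation* (D) *on $\Omega$, together with* (R$_2$), *has the closure property for all $n$ and all $B\in H^n$ if and only if either $d=1$, or $d=2$ and $\Omega$ is rational. In every other case the property fails already for $n=1$, for each $B$ with no vanishing Fourier coefficient.*

*Proof.* Sufficiency follows from Lemma 2.2 and Theorem 2.4(i). By Theorem 2.4(ii), it remains to show that $\psi(\mathbb Z^d)$ has positive upper density in the other cases.

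Suppose first that $\Omega$ is not rational. By polarization, some ratio $\psi(k)/\psi(k')$ is irrational, and then $k,k'$ are linearly independent. The positive definite binary form $\chi(x)\equiv\psi(x_1k+x_2k')$ is not a multiple of a rational form. Write $\chi=\sum_j\gamma_j\chi_j$, where the $\chi_j$ are nonzero rational forms and the $\gamma_j$ are linearly independent over $\mathbb Q$.

If $x,x^0\in\mathbb Z^2\setminus\{0\}$ and $\chi(x)=\chi(x^0)$, then $\chi_1(x)=\chi_1(x^0)$. So $x$ is a zero of the nonzero form $\chi(x^0)\chi_1-\chi_1(x^0)\chi$. These zeros lie on at most two lines through the origin. Hence $\chi$ takes each value at most four times on $\mathbb Z^2$. The number of lattice points with $\chi\le r$ is asymptotic to a positive multiple of $r$, and the claim follows.

Suppose next that $\Omega$ is rational and $d\ge3$. After restricting to $\mathbb Z^3$ and rescaling, we have $\psi(k)=k\cdot Gk$ with $G$ a positive definite symmetric integer matrix. We count the pairs $k,k'$ with $|k|_\infty,|k'|_\infty\le M$ and $\psi(k)=\psi(k')$. The map

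$$(k,k')\mapsto(x,z)\equiv(G(k-k'),\,k+k')$$

sends them injectively to pairs of orthogonal integer vectors of sup norm at most $R=O(M)$.

The pairs with $x=0$ number $O(R^3)$. Otherwise $x=jx'$, where $j\in\mathbb N$ and $x'$ is primitive with $|x'|_\infty=s\le R$. For each $s$ there are $O(s^2)$ choices of $x'$ and at most $R/s$ choices of $j$. Say $|x_3'|=s$. Then $z$ is determined by $(z_1,z_2)$, and

$$x_1'z_1+x_2'z_2\equiv0\pmod s.$$

Since $\gcd(x_1',x_2',s)=1$, this congruence has exactly $s$ solutions modulo $s$. This leaves $O(R^2/s)$ choices of $z$. Summing over $s$, we find $O(R^4)=O(M^4)$ pairs in all.

By the Cauchy–Schwarz inequality, the number of distinct values of $\psi$ on the cube $|k|_\infty\le M$ is at least a positive multiple of $M^6/M^4=M^2$. All these values are $O(M^2)$, so the upper density is positive. Q.E.D.

*Remark* 2.6. Boundary and point actuators are covered by taking for $H$ an extrapolation space that contains the range of $B$; see [25]. The eigenvalues are unchanged, and (2.14) holds in the norm of that space. By Lemma 2.2, Theorem 2.4(i) applies to:

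- the free Schrödinger equation on an interval, with Dirichlet or Neumann conditions (frequencies proportional to $k^2$);
- the free Schrödinger equation on a round sphere of any dimension $d$ (frequencies $k(k+d-1)$);
- the Airy equation on a circle (frequencies $k^3$);
- the hinged Euler–Bernoulli beam (frequencies $\pm k^2$);
- the hinged rectangular plate whose squared side lengths have a rational ratio.

It also applies to any finite family of these systems driven by a common input, whatever their relative sizes. By Theorem 2.4(ii), the closure property fails for a string all of whose modes are excited.

*Remark* 2.7. The conclusion of [2, Theorem 2.2] is strengthened in its own setting as well. Given an arithmetically null set $\Lambda=\{\lambda_j\}$, adjoin to its kernel the $\ell_2$-valued kernel $\xi\mapsto(2^{-j}e^{i\lambda_j\tau}\xi)_j$. The enlarged kernel is thin, by Lemma 2.1 for $\Lambda\cup\{0\}$. Hence $u_*$ can be made to satisfy the infinitely many further equalities

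$$\int_{\alpha_0}^{\beta_0}e^{i\lambda\tau}c(\tau,u_*(\tau))\,d\tau=\lim_{k'}\int_Te^{i\lambda\tau}c_{k'}(\tau)\,d\tau,\qquad\lambda\in\Lambda.$$

*Remark* 2.8. No bound on the growth of the counting function can replace (1.6) for infinite sets of frequencies. The following construction adapts the special products of [19].

Let $\delta_k\equiv2^{-k}/10$. By Fejér's theorem there is a trigonometric polynomial $F_k$ without constant term such that $|F_k(x)-1|\le1/k$ whenever $\operatorname{dist}(x,2\pi\mathbb Z)\ge\delta_k$. For positive integers $N_k$, the set

$$E\equiv\{\tau\in T:\operatorname{dist}(N_k\tau,2\pi\mathbb Z)\ge\delta_k\text{ for all }k\ge1\}$$

has measure at least $1-5\sum\delta_k=\frac12$. Let $\Lambda\subset\mathbb Z$ consist of the frequencies of the polynomials $e^{ij\tau}F_k(N_k\tau)$, $|j|\le k$. For fixed $j$ these polynomials converge to $e^{ij\tau}$ uniformly on $E$. So a function $w\in\mathscr L_\infty(E;\mathbb R)$ that annihilates all $e^{i\lambda\tau}$, $\lambda\in\Lambda$, vanishes a.e.

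Thus the closure property fails for (D) when $n=1$ and $\Lambda_B=\Lambda$. The number of frequencies arising at stage $k$ is bounded independently of $N_k$, and they all have modulus at least $N_k-k$. Hence $\#(\Lambda\cap[-r,r])$ can be made to grow as slowly as we please.

*Remark* 2.9. The restriction to finitely many inputs cannot be dropped. Embed $L_2(T)$ isometrically in an infinite-dimensional $H$, and allow the two $H$-valued inputs $\pm S(\tau)1_{[0,\tau]}$ in (D). The equation $\int_Tw(\tau)1_{[0,\tau]}\,d\tau=0$ forces $w=0$ a.e., so the last paragraph of the proof of Theorem 2.3 applies. This is a variant of Uhl's example; see [13, Chapter IX].

*Remark* 2.10. In [2] the sign condition on $\bar b$ is stated only on $\Delta$. That suffices for (2.14) and the terminal inequality in (2.15): omit the second block of (2.18). It does not suffice for the initial inequality. For example, take $\dot y=c\in\{0,1\}$ on $[0,1]$, $\bar a=0$, $\bar c=c/t$ for $t>0$, and $\bar b(t,\tau)=-1$ for $t<\tau$. Let $c_k=1_{[1/k,2/k]}$ and $\bar v_k=0$. Then $\bar y_{\pi_k}(0)=-\log2$, while (2.14) forces $\bar y_{\pi_*}(0)=0$. This is why (2.3) is imposed on all of $T^2$.

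We turn to attainable sets and to the Mayer problem. Both corollaries apply in particular to (I) when $\Lambda_B$ is arithmetically null.

**COROLLARY 2.11.** *Suppose that condition* (a) *of Theorem 2.3 holds. Let $t\mapsto U(t)\subset\mathbb R^n$ have a measurable graph and nonempty compact values, bounded by an integrable function. Fix $\alpha,\beta,v$ and take $c(t,u)=u$. Then the states $y_\pi(\beta)$ attainable with $u(t)\in U(t)$ a.e. form a convex and norm compact set. This set coincides with the one attainable with $u(t)\in\operatorname{co}U(t)$ a.e.*

*Proof.* Compactness follows from Theorem 2.3, with $\bar c(t,u)=0$ for $u\in U(t)$ and $+\infty$ otherwise. By the theorems of Carathéodory and Aumann, a measurable selection of $\operatorname{co}U$ is a measurable convex combination of $n+1$ selections of $U$. Step 3 in the proof of the Fatou lemma replaces it by one selection of $U$ with the same terminal state. The set attainable with $\operatorname{co}U$ is evidently convex. Q.E.D.

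For instance, every state of a hinged beam that can be reached with an end torque in $[-1,1]$ can be reached exactly, at the same time, with the torques $\pm1$ alone.

Now let $\Gamma\subset T^2$, $V\subset X$ and $\bar V\subset\mathbb R^{\bar n}$ be compact. Let $\Pi_0$ be the set of $\pi\in\Pi$ with $(\alpha,\beta)\in\Gamma$, $v\in V$ and $\bar v\in\bar V$. Let $\Psi:\Gamma\times V\times X\times\bar V\times\mathbb R^{\bar n}\to(-\infty,+\infty]$ be lower semicontinuous, and nondecreasing in its last argument. Put

$$J(\pi)\equiv\Psi(\alpha,\beta,v,y_\pi(\beta),\bar v,\bar y_\pi(\beta)).$$

**COROLLARY 2.12.** *Suppose that condition* (a) *of Theorem 2.3 holds, and that $\bar c^-(\cdot,u(\cdot))$ is integrable for every $\pi\in\Pi_0$. If some minimizing sequence for $J$ in $\Pi_0$ satisfies* (2.13), *then $J$ attains its infimum over $\Pi_0$.*

*Proof.* By compactness we may suppose that (2.12) holds. Theorem 2.3 gives $\pi_*\in\Pi_0$. By (2.14), (2.15) and the two properties of $\Psi$, we have $J(\pi_*)\le\lim_{k'}J(\pi_{k'})=\inf_{\Pi_0}J$. Q.E.D.

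Since $\Psi$ may take the value $+\infty$, the entire infinite-dimensional terminal state may be prescribed. As an example, let $L(t,u)\ge0$ be jointly measurable, lower semicontinuous in $u$, and superlinear in $u$ uniformly in $t$. Suppose that a system of Remark 2.6 can be steered between two given states with $\int L(t,u(t))\,dt$ finite. Take $c=u$ and $\bar c=L$. De la Vallée Poussin's criterion gives (2.13) for a minimizing sequence, so a steering control of least cost exists, with no convexity of $L$.

The case $A=0$ of Theorem 2.4(i) contains [2, Theorem 2.2], read with the sign condition of Remark 2.10. In comparison with [5], the terminal state is attained exactly. In comparison with [16, 24], the measure space is the time interval itself, and the hypothesis falls on the kernel. In comparison with [7, 8], the controls depend on time alone.

## 3. EPILOGUE

Lyapunov's theorem fails in every infinite-dimensional Banach space, but a control problem needs it only for the vector measures that its own dynamics can produce. For the equations above, the outcome depends on the arithmetic of the spectrum. An arbitrarily small change in the shape of a two-dimensional torus can create or destroy the closure property.

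Theorem 2.4 does not decide the sets of frequencies that have density zero without being arithmetically null, and Remark 2.8 shows that some of them fail. In particular, we do not know whether the closure property holds for the clamped beam, or for the Schrödinger equation on an interval with a general potential.
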